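# Sparse Covariance Matrix Sensing with Finite Alphabets: A Sharp Threshold and a Lattice Obstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for covariance sensing from quadratic measurements treat all admissible sub-Gaussian sensing vectors alike, whereas a device draws their entries from a finite alphabet. We determine how many measurements this costs. Consider a $d\times d$ covariance matrix with $k\ge d\log^8 d$ real off-diagonal parameters at unknown positions. If the alphabet lies in an arithmetic progression, the recovery threshold is, to first order, $k\max\{1,\,2\log(d^2/k)/\log k\}$. Such alphabets attain the parameter count exactly when $k\ge d^{4/3-o(1)}$, and otherwise lose a factor of up to two. If some ratio of differences of letters is irrational and not Liouville, the threshold is $k$ throughout, and three letters suffice. Above the threshold, recovery tolerates inverse-polynomial noise, and the global minimizer of a non-convex penalized estimator equals the oracle estimator. The proof counts the quadratic forms that concentrate on a short interval.**

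***Index Terms*—Covariance matrix sensing, quadratic measurements, finite alphabets, sparsity, sharp threshold, Littlewood–Offord theory.**

## I. Introduction

Covariance matrices summarize the dependence among signals, and they must often be inferred from a few energy readings instead of stored samples. In covariance matrix sensing, the readings of an unknown $\Sigma^*\in\mathbb R^{d\times d}$ are

$$y_i=a_i^\top\Sigma^*a_i+\eta_i,\qquad i=1,\dots,m, \tag{1}$$

with sensing vectors $a_i$ and noise $\eta_i$. Chen, Chi and Goldsmith [1] recovered matrices with $s$ nonzero entries from $O(s\log(d^2/s))$ measurements by convex programming. Wang and Zhao [2] combined a log-determinant barrier with a non-convex penalty, and studied the oracle rate under a sparse eigenvalue condition. Both works allow any standardized i.i.d. sub-Gaussian entries with fourth moment above one. The devices that motivate [2], such as the random demodulator [3], switch among a few fixed levels. This raises a question: *does a finite alphabet cost measurements, and does it matter which letters are used?*

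Let $k$ be the number of nonzero entries above the diagonal. If the sensing vectors have a density, $k+d+1$ noiseless measurements identify $\Sigma^*$ almost surely, by a dimension count. Integer letters meet a second obstacle. A measurement of a random 0/1 matrix then carries only about $\frac12\log k$ nats, while its support has entropy about $k\log(d^2/k)$. It is not evident whether these are the only obstacles, or whether their costs add.

The closest earlier result concerns independent entries. Ferber, Sah, Sawhney and Zhu [4] found when every $s$ columns of an $m\times p$ random sign matrix are linearly independent. For $p$ polynomial in $s$, their threshold reads $m\sim s\max\{1,2\log(p/s)/\log s\}$, which is the prototype of our formula. In (1), however, the roughly $d^2/2$ coefficients of a measurement are generated by only $d$ random variables. For the alphabet $\{0,1\}$, model (1) is the reconstruction of a weighted graph from additive queries. There, $O(k\log d/\log k)$ non-adaptive queries are known to suffice, with unspecified constants [5]–[7].

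We find the leading constant, and show that it depends on the arithmetic of the alphabet. For lattice alphabets it is set by the larger of the two obstacles, which cross at $k=d^{4/3}$. One suitable irrational ratio removes the second obstacle. In both cases recovery is stable, and the estimator of [2] has the oracle property at high signal-to-noise ratio.

The proof needs an inverse Littlewood–Offord estimate with the correct exponent. For linear forms, see Halász [8], Nguyen and Vu [9], and the counting approach of [10]. Nguyen's theorem for quadratic forms [11] leaves its exponents unspecified. The algebraic results of [12] allow a constant fraction of the coefficients to be changed, which would erase a sparse matrix. We therefore prove the estimate that we need, Proposition 11. All proofs are in the appendices.

## II. Problem Formulation

Write $\mathcal A(X)=(a_i^\top Xa_i)_{i\le m}$, and let $\|X\|_{\max}$ be the largest modulus of an entry of $X$. A symmetric matrix is *$k$-sparse* if it has at most $k$ nonzero entries above the diagonal. Its diagonal is unrestricted.

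**Assumption 1.** *The entries of $a_1,\dots,a_m$ are i.i.d. copies of a random variable $z$ with finite support $\mathcal Z$, and $z^2$ is not almost surely constant. The law of $z$ does not depend on $d$.*

When $\mathbb Ez^2=1$, the condition on $z^2$ is the requirement $\mathbb Ez^4>1$ of [1], [2]. Without it, the measurements see the diagonal only through its sum.

Without noise, the task is to recover a fixed $k$-sparse $\Sigma^*$ exactly. With noise, we consider the objective of [2], minimized over $\Sigma\succ0$:

$$F(\Sigma)=f(\Sigma)+\sum_{j,l}p_\lambda(|\Sigma_{jl}|),\qquad f(\Sigma)=\frac1{2m}\|y-\mathcal A(\Sigma)\|_2^2-\tau\log\det\Sigma. \tag{2}$$

Here $p_\lambda$ is the minimax concave penalty [13] with a fixed parameter $b>0$. It equals $\lambda t-t^2/(2b)$ for $t\le b\lambda$, and $\bar p=b\lambda^2/2$ for larger $t$. Let $S^*$ be the support of $\Sigma^*$. The oracle estimator $\widehat\Sigma^O$ minimizes $f$ over the positive definite matrices supported on $S^*$.

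## III. Statistical Theories

We first classify the alphabets and list the remaining assumptions. We then state the threshold and its consequences.

### A. Assumptions

**Definition 2.** The alphabet $\mathcal Z$ is *lattice* if it lies in an arithmetic progression. It is *Diophantine* if there are nonzero $h,h'\in\mathcal Z-\mathcal Z$ and constants $c_0,\nu>0$ such that $\xi=h'/h$ satisfies

$$|p\xi-p'|\ge c_0|p|^{-\nu}\quad\text{for all integers }p\ne0\text{ and }p'. \tag{3}$$

Set $r=2$ for Diophantine alphabets and $r=1$ for all others, and define

$$m_r(k)=k\max\Big\{1,\ \frac{2\log(d^2/k)}{r\log k}\Big\}.$$

All two-letter alphabets and all uniform quantizers are lattice. The alphabet $\{0,1,\sqrt2\}$ is Diophantine, as is almost every alphabet with at least three letters. Both properties survive centering and scaling. By Liouville's theorem, an alphabet of algebraic numbers has exactly one of them.

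**Assumption 3.** *The sparsity satisfies $d\log^8d\le k\le\binom d2$.*

In this range $m_2(k)=k$ and $k\le m_1(k)\le2k$. The last assumption is used only for the noisy estimator.

**Assumption 4.** *We have $\mathbb Ez=0$ and $\mathbb Ez^2=1$. The $\eta_i$ are i.i.d., centered and sub-Gaussian with variance proxy $\sigma^2$. The matrix $\Sigma^*$ is $k$-sparse, its eigenvalues lie in $[1/\kappa,\kappa]$ for a constant $\kappa$, and $\beta$ is the smallest modulus of its nonzero entries.*

### B. Statistical Guarantees and Consequences

Throughout, $\epsilon\in(0,1/2)$ is fixed and $d$ is sufficiently large. Constants depend only on $\epsilon$, the law of $z$ and, where relevant, $\kappa$ and $b$.

**Theorem 5** (Stable Identifiability). *Under Assumptions 1 and 3, there are constants $A_0,c>0$ with the following property. Fix any symmetric $\Sigma^*$, and let $m\ge(1+\epsilon)m_r(k)$. With probability at least $1-e^{-ck}$, every $k$-sparse $\Sigma$ satisfies*

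$$\|\mathcal A(\Sigma-\Sigma^*)\|_\infty\ge d^{-A_0}\|\Sigma-\Sigma^*\|_{\max}.$$

In particular, a $k$-sparse $\Sigma^*$ is the only $k$-sparse matrix with its noiseless measurements. No condition is placed on its weights or on its graph. The next result shows that no other design over a lattice or Diophantine alphabet does better.

**Theorem 6** (Converse). *Let Assumption 3 hold. Suppose that $m<k$, or that $\mathcal Z$ is lattice and $m\le(1-\epsilon)m_1(k)$. Then there is a prior on $k$-sparse matrices, with unit diagonal, eigenvalues in $[1/2,3/2]$ and nonzero entries at least $1/(4d)$, with the following property. Uniformly over $a_1,\dots,a_m\in\mathcal Z^d$ and over all decoders, the probability of recovering $\Sigma^*$ from $\mathcal A(\Sigma^*)$ tends to zero.*

*Remark 7.* For $k=d^\gamma$, Theorems 5 and 6 give the following thresholds, up to a factor $1+o(1)$.

| Alphabet | $1<\gamma<4/3$ | $4/3\le\gamma<2$ |
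|---|---|---|
| Lattice | $\dfrac{4-2\gamma}{\gamma}\,k$ | $k$ |
| Diophantine | $k$ | $k$ |

At $k=d^{8/7}$, every fixed uniform quantizer, however many levels it has, needs 50% more measurements than $\{0,1,\sqrt2\}$. Taking $\mathcal Z=\{0,1\}$ gives the leading constant for randomized non-adaptive reconstruction of real-weighted graphs from additive queries.

Theorem 5 also gives a guarantee for all matrices at once, and hence a lower bound on the smallest sparse eigenvalue of the least squares term.

**Corollary 8.** *Let Assumptions 1 and 3 hold, with $2k\le\binom d2$ and $m\ge(2+\epsilon)m_r(k)$. With probability at least $1-e^{-ck}$, every $2k$-sparse $X$ satisfies $\|\mathcal A(X)\|_\infty\ge d^{-C}\|X\|_{\max}$. Thus $\mathcal A$ is injective on $k$-sparse matrices. The number of measurements is optimal to first order if $\mathcal Z$ is Diophantine or $k\ge d^{4/3}$.*

Finally, the estimator (2) works at the threshold of Theorem 5.

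**Corollary 9** (Oracle Property). *Let Assumptions 1, 3 and 4 hold, with $(1+\epsilon)m_r(k)\le m\le d^2$. There is a constant $A_1$ such that, if*

$$d\sigma\le\lambda\le d^{-A_1}\beta,\qquad 0<\tau\le\lambda^2/d^2,$$

*then with probability at least $1-e^{-ck}$ the unique global minimizer of $F$ is $\widehat\Sigma^O$, and its support is $S^*$.*

## IV. Conclusion and Discussion

Sensing laws that the usual moment assumptions treat as interchangeable have different recovery thresholds. Lattice alphabets lose measurements below $k=d^{4/3}$, and Diophantine alphabets lose none to first order.

The results are information-theoretic. They concern exhaustive search and global minimizers, and we do not claim that the multistage algorithm of [2] succeeds at these thresholds. The noise exponent $A_1$ is large and has not been optimized. Three cases remain open: sparsity below $d\log^8d$; non-lattice alphabets whose irrational ratios are all Liouville, where we obtain only the bounds $k$ and $m_1(k)$; and the exact uniform threshold for lattice alphabets when $k<d^{4/3}$.

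## References

[1] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[2] W. Wang and Z. Zhao, "Large sparse covariance matrix sensing from quadratic measurements," manuscript.

[3] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] A. Ferber, A. Sah, M. Sawhney, and Y. Zhu, "Sparse recovery properties of discrete random matrices," arXiv:2203.06115, 2022.

[5] S.-S. Choi and J. H. Kim, "Optimal query complexity bounds for finding graphs," in *Proc. STOC*, 2008.

[6] N. H. Bshouty and H. Mazzawi, "Reconstructing weighted graphs with minimal query complexity," *Theor. Comput. Sci.*, vol. 412, 2011.

[7] N. H. Bshouty and H. Mazzawi, "On parity check (0,1)-matrix over $\mathbb Z_p$," in *Proc. SODA*, 2011.

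[8] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[9] H. Nguyen and V. Vu, "Optimal inverse Littlewood–Offord theorems," *Adv. Math.*, vol. 226, 2011.

[10] A. Ferber, V. Jain, K. Luh, and W. Samotij, "On the counting problem in inverse Littlewood–Offord theory," *J. London Math. Soc.*, vol. 103, 2021.

[11] H. H. Nguyen, "Inverse Littlewood–Offord problems and the singularity of random symmetric matrices," *Duke Math. J.*, vol. 161, 2012.

[12] Z. Jin, M. Kwan, L. Sauermann, and Y. Wang, "Algebraic aspects of the polynomial Littlewood–Offord problem," arXiv:2505.23335, 2025.

[13] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[14] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

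[15] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[16] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. 8, 1963.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] K. Costello, T. Tao, and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, vol. 135, 2006.

[20] M.-C. Chang, "A polynomial bound in Freiman's theorem," *Duke Math. J.*, vol. 113, 2002.

## Appendix A: Proof of Statistical Theory

Subsection A states two tools, and Subsections B–E prove the results of Section III. Put $L=\log d$ and $K=\max_{u\in\mathcal Z}|u|$, and let $\pi_0\le1/2$ be the smallest probability of a letter. For one sensing vector $a$, define

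$$\rho_\Delta(X)=\mathbb P(|a^\top Xa|\le\Delta).$$

If $r=2$, take $h,h',\xi,\nu$ from Definition 2. If $r=1$, take any nonzero $h\in\mathcal Z-\mathcal Z$, and set $h'=h$ and $\xi=\nu=1$. The constants $C,c$ may also depend on exponents that are declared fixed.

### A. Technical Lemmata

**Lemma 10.** *If $X$ is symmetric and $\|X\|_{\max}=1$, then $\rho_{d^{-3}}(X)\le1-\pi_0^2$.*

*Proof:* Suppose that $|X_{jl}|\ge d^{-2}$ for some $j\ne l$. Fix the other coordinates of $a$, and let coordinates $j$ and $l$ range over two letters that differ by $h$. The alternating sum of the four values of $a^\top Xa$ is $\pm2h^2X_{jl}$, so one of them has modulus above $d^{-3}$.

Otherwise $|X_{jj}|=1$ for some $j$. Switching coordinate $j$ between two letters with different squares changes the value by at least $c-O(1/d)$, whatever the other coordinates are. ∎

The following proposition is proved in Appendix B.

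**Proposition 11** (Counting Concentrated Forms). *Fix $E\ge A\ge1$, and put $G=(\nu+2)A+1$ and $\Delta=d^{-E}$. Let $d^{-A}\le\rho\le1$ and $dL^6\le n\le d^2$. The symmetric matrices with $\|X\|_{\max}\le1$ and $\rho_\Delta(X)\ge\rho$ can be divided into at most $\exp(CdL^4)$ classes. Each class has a nonempty set $B\subset\mathbb R$ with*

$$|B|\le\max\big\{1,\ C\rho^{-1}(L^3/\sqrt n)^r\big\}$$

*such that, for any $X,X'$ in the class, all but at most $n$ entries of $X-X'$ lie within $Cd^G\Delta$ of $B$.*

### B. Proof of Theorem 5

*Proof:* We separate structured from unstructured matrices, as in [14], and use nets stratified by concentration, as in [15]. Discarding measurements, assume that $m=\lceil(1+\epsilon)m_r(k)\rceil\le4k$.

For a set $S$ of $k$ positions above the diagonal, let $V_S$ be spanned by $\Sigma^*$ and the symmetric matrices supported on the diagonal, $S$ and its transpose. Then $\dim V_S\le k+d+1$, and there are at most $(ed^2/k)^k$ sets $S$. Let $\mathcal X$ consist of all $X\in\bigcup_SV_S$ with $\|X\|_{\max}=1$. Set

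$$A=4/\epsilon,\quad\omega=\epsilon/6,\quad j_0=\lceil A/\omega\rceil,\quad\Delta_j=d^{-j(G+3)},\quad\Delta_*=\Delta_{j_0+1},$$

with $G$ as in Proposition 11. It suffices to show that $\|\mathcal A(X)\|_\infty>\Delta_*/d^2$ on $\mathcal X$. Call $X\in\mathcal X$ *structured* if $\rho_{\Delta_*}(X)\ge d^{-A}$.

*Step 1: Nets for structured matrices.* A structured $X$ has an index $j\le j_0$ with $\rho_{\Delta_j}(X)\le d^\omega\rho_{\Delta_{j+1}}(X)$, since otherwise $\rho_{\Delta_1}(X)>1$. Sort the structured matrices into $O(L)$ groups, according to $j$ and a number $\rho=2^id^{-A}$ with $\rho\le\rho_{\Delta_{j+1}}(X)<2\rho$. By Lemma 10, every member of a group satisfies

$$\rho_{\Delta_j}(X)\le\min\{1-\pi_0^2,\ 2d^\omega\rho\}. \tag{4}$$

Fix a group, and apply Proposition 11 with $\Delta=\Delta_{j+1}$ and $n=\lceil k/L^2\rceil$. Then $|B|\le\max\{1,\rho_*/\rho\}$, where $\rho_*=C(L^4/\sqrt k)^r$. Fix a representative $X'$ of each class.

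For each $X$ in the group, record its class, the exceptional positions of $X-X'$, and the entries of $X$ at those positions, rounded to multiples of $\Delta$. There are $\exp(O(dL^4+nL))=e^{o(k)}$ such records. If $\rho<\rho_*$, record also:

- a set $S$ with $X\in V_S$, and the rounded diagonal of $X$;
- the off-diagonal part of $X$ outside $S$, to accuracy $\Delta$ (it is a multiple of the corresponding part of $\Sigma^*$, so $d^{O(1)}$ possibilities suffice);
- for each non-exceptional position of $S$, an element of $B$ nearest to the entry of $X-X'$.

In both cases, matrices with the same record are within $Cd^G\Delta$ in $\|\cdot\|_{\max}$. Choosing one member of the group for each record gives a deterministic net $\mathcal N$ with

$$|\mathcal N|\le\begin{cases}e^{o(k)},&\rho\ge\rho_*,\\ e^{o(k)}(ed^2/k)^k(\rho_*/\rho)^k,&\rho<\rho_*.\end{cases}$$

*Step 2: Excluding structured matrices.* Suppose that a member of the group has $\|\mathcal A(X)\|_\infty\le\Delta_*$. Its net point $X_0$ then satisfies

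$$\|\mathcal A(X_0)\|_\infty\le\Delta_*+CK^2d^{G+2}\Delta_{j+1}\le\Delta_j.$$

If $\rho\ge\rho_*$, then by (4) this has probability at most $e^{o(k)}(1-\pi_0^2)^m\le e^{-ck}$. If $\rho<\rho_*$, then since $m\ge k$ its probability is at most

$$e^{o(k)}(ed^2/k)^k(\rho_*/\rho)^k(2d^\omega\rho)^m\le e^{o(k)}(ed^2/k)^k(2d^\omega\rho_*)^m.$$

The logarithm of the right side is

$$k\log(d^2/k)-\tfrac12rm\log k+\omega mL+O(k\log L).$$

By the choice of $m$, the first term is at most $(1+\epsilon)^{-1}\frac12rm\log k$. As $\log k\ge L$, the whole expression is at most $-\epsilon mL/6+O(k\log L)$. Summing over the groups, with probability at least $1-e^{-ck}$ no structured $X$ has $\|\mathcal A(X)\|_\infty\le\Delta_*$.

*Step 3: Unstructured matrices.* Fix $S$ and put $D=\dim V_S$. For each set $U\subset[m]$ of size $D-1$, choose $X_U\in V_S\cap\mathcal X$ annihilated by the measurements in $U$, as a function of those measurement vectors only. Suppose that some $X\in V_S\cap\mathcal X$ has $\|\mathcal A(X)\|_\infty\le\Delta_*/d^2$. We claim that

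$$\|\mathcal A(X_U)\|_\infty\le\Delta_*\quad\text{for some }U. \tag{5}$$

If $\mathcal A$ is not injective on $V_S$, take a set $U$ whose functionals span all $m$ functionals on $V_S$. Otherwise choose $D$ functionals with maximal absolute determinant, and let $X_1,\dots,X_D$ be their dual basis. Cramer's rule gives $\|\mathcal A(X_t)\|_\infty\le1$ for every $t$. The coefficients of $X$ in this basis are at most $\Delta_*/d^2$ in modulus, and $D\le d^2$. Hence some $X_t$ has $\|X_t\|_{\max}\ge1/\Delta_*$. This $X_t$ spans the common kernel of the other $D-1$ chosen functionals, which proves (5).

On the event of Step 2, the matrix $X_U$ in (5) is unstructured. It is independent of the remaining $m-D+1\ge\epsilon k/2$ sensing vectors. A union bound over $S$ and $U$ therefore bounds the remaining failure probability by

$$(ed^2/k)^k\,2^m\,d^{-A\epsilon k/2}\le(16e/d)^k.$$

The theorem follows with $A_0=(j_0+1)(G+3)+2$. ∎

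### C. Proof of Theorem 6

*Proof:* Suppose that $m<k$. Fix $k$ positions above the diagonal, and fill them independently and uniformly from $[1/(4d),1/(2d)]$. The measurement map has a nonzero kernel vector on these positions. A decoder is correct at no more than one point of each line parallel to that vector, so it succeeds with probability zero.

In the remaining case, $k<d^{4/3}$ and $m\le(1-\epsilon)\,2k\log(d^2/k)/\log k$. We use the counting argument of coin weighing [16]. Let $\Sigma^*=I+W/(2d)$, where $W$ is the adjacency matrix of a uniformly random graph with $k$ edges. Write $a_i=u\mathbf 1+h_0n_i$ with $n_i\in\{0,\dots,M_0\}^d$, where $u,h_0,M_0$ depend only on $\mathcal Z$. Then

$$a_i^\top Wa_i=2ku^2+2uh_0\,n_i^\top W\mathbf 1+2h_0^2t_i,\qquad t_i=\sum_{j<l}W_{jl}n_{ij}n_{il}.$$

Thus the observations are determined by the degree vector $W\mathbf 1$, which has at most $d^d$ values, and the integers $t_i$. Each $t_i$ is a sum of $k$ draws without replacement from numbers in $[0,M_0^2]$. Hoeffding's inequality [17] gives

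$$\mathbb P\big(|t_i-\mathbb Et_i|>M_0^2\sqrt k\,L\big)\le2e^{-2L^2}.$$

A decoder is correct on at most one graph per observation. Its success probability is therefore at most

$$2me^{-2L^2}+d^d\big(3M_0^2\sqrt k\,L\big)^m\Big/\binom{\binom d2}{k}.$$

The logarithm of the second term is at most $-\epsilon k\log(d^2/k)+o(kL)$, which tends to $-\infty$. Randomized decoders are covered by averaging. ∎

### D. Proof of Corollary 8

*Proof:* Apply Theorem 5 with $\Sigma^*=0$, sparsity $2k$ and $\epsilon/2$, using $m_r(2k)\le2m_r(k)$. Conversely, if $m<2k$, any $2k$ positions above the diagonal support a nonzero element of $\ker\mathcal A$. It is a difference of two $k$-sparse matrices, and adding a large multiple of $I$ makes both positive definite. ∎

### E. Proof of Corollary 9

*Proof:* Apply Theorem 5 with $\epsilon/2$ and $k'=\min\{k+d,\binom d2\}$, and put $A_1=A_0+5$. Since $m/d\to\infty$, standard sub-Gaussian bounds [18, Theorems 2.8.1 and 4.6.1] give

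$$\|\eta\|_2^2\le C\sigma^2m,\qquad\frac1m\sum_ia_ia_i^\top\succeq\frac12I$$

with probability at least $1-e^{-cm}$. We work on these three events.

Put $\mathcal R(\Sigma)=\|y-\mathcal A(\Sigma)\|_2/\sqrt m$. Then $\mathcal R(\Sigma^*)\le C\lambda/d$. For $\Sigma\succ0$,

$$\operatorname{tr}\Sigma\le\frac2m\sum_ia_i^\top\Sigma a_i\le C(d+\mathcal R(\Sigma)).$$

Concavity gives $\log\det\Sigma-\log\det\Sigma^*\le\kappa\operatorname{tr}\Sigma$. With $\tau\le\lambda^2/d^2$ and $\lambda\le1$, we obtain

$$f(\Sigma)-f(\Sigma^*)\ge\tfrac14\mathcal R(\Sigma)^2-C\lambda^2/d. \tag{6}$$

So the sublevel sets of $f$ have bounded trace and determinant bounded away from zero. Hence $\widehat\Sigma^O$ exists, and it is unique by strict convexity.

Let $s^*=|S^*|\le d+2k$, and consider any $\Sigma\succ0$ with $F(\Sigma)\le F(\Sigma^*)$. By (6),

$$\tfrac14\mathcal R(\Sigma)^2+\sum_{j,l}p_\lambda(|\Sigma_{jl}|)\le(s^*+\tfrac12)\bar p. \tag{7}$$

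Thus $\mathcal R(\Sigma)\le Cd\lambda$, and at most $s^*$ entries of $\Sigma$ have modulus at least $b\lambda$. Setting the others to zero gives a $k'$-sparse $\Sigma'$ with $\|\mathcal A(\Sigma'-\Sigma^*)\|_\infty\le Cd^2\lambda$. Theorem 5 yields

$$\|\Sigma-\Sigma^*\|_{\max}\le Cd^{A_0+2}\lambda\le\beta/d^2.$$

Consequently $\Sigma\succeq I/(2\kappa)$, and all entries on $S^*$ exceed $b\lambda$ in modulus. By (7), all other entries are smaller than $b\lambda$. Since $p_\lambda(t)\ge\lambda t/2$ on $[0,b\lambda]$,

$$F(\Sigma)\ge f(\Sigma)+s^*\bar p+\tfrac\lambda2\|\Sigma_{\overline{S^*}}\|_1. \tag{8}$$

These conclusions apply to $\widehat\Sigma^O$, because $F(\widehat\Sigma^O)\le f(\Sigma^*)+s^*\bar p=F(\Sigma^*)$. In particular, its support is $S^*$. Moreover, (6) gives $\mathcal R(\widehat\Sigma^O)\le C\lambda/\sqrt d$, so

$$\|\nabla f(\widehat\Sigma^O)\|_{\max}\le K^2\mathcal R(\widehat\Sigma^O)+2\kappa\tau\le\lambda/4.$$

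This gradient vanishes on $S^*$. For $\Sigma\ne\widehat\Sigma^O$, strict convexity now gives $f(\Sigma)>f(\widehat\Sigma^O)-\frac\lambda4\|\Sigma_{\overline{S^*}}\|_1$. Together with (8), this proves $F(\Sigma)>F(\widehat\Sigma^O)$. ∎

## Appendix B: Further Intermediate Results

This appendix proves Proposition 11. Lemma 12 passes to bilinear forms, Lemma 13 classifies them at one frequency, and Lemma 14 shows that $O(L)$ frequencies suffice.

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. Let $\|\cdot\|_{\mathbb T}$ be the Euclidean distance to the nearest integer or integer vector. For disjoint $I,J\subset[d]$, let $u\in\{0,\pm1\}^I$ and $v\in\{0,\pm1\}^J$ have independent entries, equal to $1$ and to $-1$ with probability $\mu=\pi_0^2$ each. Their characteristic function satisfies

$$0\le\chi(t):=1-2\mu(1-\cos2\pi t)\le\exp(-16\mu\|t\|_{\mathbb T}^2). \tag{9}$$

For $Y\in\mathbb T^{I\times J}$, put $\operatorname{bias}(Y)=\mathbb E\,e(u^\top Yv)$. The first lemma is a Fourier form of the decoupling in [19].

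**Lemma 12.** *For symmetric $X$, real $\theta$, a partition $[d]=I\cup J$ and $g\in\{h,h'\}$,*

$$|\mathbb E\,e(\theta\,a^\top Xa)|^4\le\operatorname{bias}(2\theta hg\,X_{I\times J}).$$

*Proof:* Let $a'$ be an independent copy of $a$. Two applications of Cauchy–Schwarz bound the left side by

$$\mathbb E\,e\big(2\theta(a-a')_I^\top X_{I\times J}(a-a')_J\big).$$

Each coordinate of $a-a'$ takes each of the values $\pm g$ with probability at least $\mu$. Its characteristic function at $t$ therefore lies between $0$ and $\chi(gt)$, for either choice of $g$. Conditionally on $(a-a')_J$, replacing $(a-a')_I$ by $hu$ can only increase the expectation. Then condition on $u$ and replace $(a-a')_J$ by $gv$. ∎

**Lemma 13.** *Fix $A\ge1$. The matrices $Y\in\mathbb T^{I\times J}$ with $\operatorname{bias}(Y)\ge d^{-A}$ can be divided into at most $\exp(CdL^2)$ classes with the following property. For $Y,Y'$ in one class and any $\delta>0$, at most $C(dL^3+L^4/\delta^2)$ entries $t$ of $Y-Y'$ have $\|t\|_{\mathbb T}>\delta$.*

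*Proof:* Put $\gamma=d^{-A}/2$. By (9), $\operatorname{bias}(Y)\le\mathbb E\exp(-16\mu\|Yv\|_{\mathbb T}^2)$. So the event

$$\mathcal V=\{16\mu\|Yv\|_{\mathbb T}^2\le\log(1/\gamma)\}$$

has probability at least $\gamma$. For $x\in\mathbb T^J$, define

$$N(x)=\mathbb E\big[\|\langle x,v\rangle\|_{\mathbb T}^2\mid\mathcal V\big]^{1/2}.$$

This function is subadditive, and the rows $Y_i$ of $Y$ satisfy

$$\sum_iN(Y_i)^2\le CL. \tag{10}$$

*Step 1: Few generators.* We adapt the dissociated-set argument of [20]. Set

$$n_0=\lceil\log_2(16/\gamma)\rceil,\qquad R^2=\frac{\log(16/\gamma)}{16\mu},\qquad\Gamma=\Big\{x:N(x)\le\frac1{10n_0}\Big\}.$$

Call a list of elements of $\Gamma$ *separated* if every nontrivial combination with coefficients in $\{0,\pm1\}$ has $\|\cdot\|_{\mathbb T}>R$. Suppose that a separated list has length $n_0$. Let $\psi(v)$ be the average of $e(\langle x,v\rangle)$ over its $2^{n_0}$ subset sums $x$. Each such sum has $N(x)\le1/10$, so

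$$\operatorname{Re}\mathbb E[\psi\mid\mathcal V]\ge1-2\pi^2/100>0.8,\qquad\text{and hence}\qquad\mathbb E|\psi|^2\ge0.64\gamma.$$

Expanding the square and using (9) instead gives $\mathbb E|\psi|^2\le2^{-n_0}+e^{-16\mu R^2}\le\gamma/8$, a contradiction.

A maximal separated list therefore has fewer than $n_0$ elements. By maximality, every $x\in\Gamma$ is within $R$ of a $\{0,\pm1\}$-combination of the list. Round the coordinates of the list to multiples of $1/(n_0d)$. The same statement then holds with $R+1$.

*Step 2: Labels.* By (10), at most $CL^3$ rows lie outside $\Gamma$. For each other row, let $\ell_i\ge0$ be the largest integer with $2^{\ell_i}\le d$ and $2^{\ell_i}N(Y_i)\le1/(10n_0)$. Then $2^\ell Y_i\in\Gamma$ for $0\le\ell\le\ell_i$, and

$$\sum_i4^{-\ell_i}\le\sum_i\big(4d^{-2}+400n_0^2N(Y_i)^2\big)\le CL^3. \tag{11}$$

Label $Y$ by the rounded list, the set of rows outside $\Gamma$, the numbers $\ell_i$, and the coefficients of an approximating combination for each $2^\ell Y_i$ with $\ell\le\ell_i$. There are at most $\exp(CdL^2)$ labels.

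*Step 3: Equal labels.* Let $H=Y-Y'$, where $Y$ and $Y'$ have the same label. For the rows in $\Gamma$,

$$\|2^\ell H_i\|_{\mathbb T}\le2R+2\le C\sqrt L\qquad(0\le\ell\le\ell_i).$$

Discard the other rows. In row $i$, also discard every entry $t$ with $\|2^\ell t\|_{\mathbb T}>1/4$ for some $\ell<\ell_i$. There are at most $CL^2$ such entries per row, so at most $CdL^3$ entries are discarded in all.

For a remaining entry, each doubling doubles the distance to $\mathbb Z$, so $\|2^{\ell_i}t\|_{\mathbb T}=2^{\ell_i}\|t\|_{\mathbb T}$. By (11), the remaining entries satisfy

$$\sum\|t\|_{\mathbb T}^2\le CL\sum_i4^{-\ell_i}\le CL^4.$$

At most $CL^4/\delta^2$ of them exceed $\delta$. ∎

The next lemma uses the growth of level sets, in the spirit of [8], [9]. It is the only place where the arithmetic of the alphabet enters.

**Lemma 14.** *Let $A,G,\Delta,\rho$ be as in Proposition 11. Fix $M>0$, and let $1/d\le\delta\le1/48$. Suppose that $T\subset d^{-2}\mathbb Z\cap[-1/(2\Delta),1/(2\Delta)]$ has $|T|\ge c\rho d^2/\Delta$. Then there is $\Theta\subset T$ with $|\Theta|\le CL$ such that*

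$$\mathcal B=\big\{x:\ |x|,|\xi x|\le M,\ \ \|\theta x\|_{\mathbb T},\|\theta\xi x\|_{\mathbb T}\le\delta\ \text{ for all }\theta\in\Theta\big\}$$

*is covered by at most $\max\{1,C\delta^r/\rho\}$ intervals of radius $d^G\Delta$.*

*Proof:* *Step 1: Choosing frequencies.* Start with $\Theta=\{\theta_*\}$, where $\theta_*$ has the largest modulus in $T$. Then $|\theta_*|\ge c\rho/\Delta$. Let

$$\Omega=\{x\in[-d^2/2,d^2/2]:\|\theta x\|_{\mathbb T}\le1/6\text{ for all }\theta\in\Theta\},$$

and let $\alpha$ be its relative measure in that interval. Bessel's inequality gives

$$\sum_{\theta\in T}|\mathbb E_{x\in\Omega}\,e(\theta x)|^2\le1/\alpha.$$

If $\alpha|T|\ge16$, some $\theta\in T$ has $\mathbb E_{x\in\Omega}\cos2\pi\theta x\le1/4$. The cosine is at least $1/2$ where $\|\theta x\|_{\mathbb T}\le1/6$, so adding $\theta$ to $\Theta$ multiplies $\alpha$ by at most $5/6$. After $O(L)$ additions, $\alpha<16/|T|$. Thus $\Omega$ has measure at most $C\Delta/\rho$.

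*Step 2: Integer points.* Let $\boldsymbol\theta\in\mathbb R^\Theta$ list the chosen frequencies. Define the symmetric convex body

$$\mathcal K=\{w\in\mathbb R^\Theta:\|w-x\boldsymbol\theta\|_\infty\le\delta\text{ for some }|x|\le M\},$$

and put $t=1/(12\delta)\in[4,d]$. An integer point $w\in t\mathcal K$ is within $1/12$ of some $x\boldsymbol\theta$ with $|x|\le dM$. The interval of radius $\Delta/6$ about $x$ lies in $\Omega$, and $w$ is the nearest integer vector to $x'\boldsymbol\theta$ for every $x'$ in it. These intervals are disjoint for distinct $w$. Hence

$$|\mathbb Z^\Theta\cap t\mathcal K|\le C/\rho. \tag{12}$$

For $x\in\mathcal B$, let $w(x)$ and $w(\xi x)$ be the nearest integer vectors to $x\boldsymbol\theta$ and $\xi x\boldsymbol\theta$. Both lie in $\mathcal K$. The vector $w(x)$ determines $x$ to within $2\delta/|\theta_*|\le d^G\Delta$. So $\mathcal B$ is covered by $|\mathbb Z^\Theta\cap\mathcal K|$ intervals of the required radius.

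*Step 3: Independence.* If $\mathcal B\subset[-d^G\Delta,d^G\Delta]$, one interval suffices. Otherwise take $x\in\mathcal B$ outside this interval. Then $\|w(x)\|_\infty\ge cd^{G-A}$, so $\mathcal K$ contains a nonzero integer point.

If $r=2$, we claim that $w(x)$ and $w(\xi x)$ are linearly independent. Otherwise $w(x)=pw_0$ and $w(\xi x)=p'w_0$, with an integer vector $w_0$ and integers $p\ne0$ and $p'$. The points $w_0,2w_0,\dots,|p|w_0$ lie in $\mathcal K$, so (12) gives $|p|\le Cd^A$. Thus $\|w_0\|_\infty\ge cd^{G-2A}$. Since $\|\xi w(x)-w(\xi x)\|_\infty\le1+|\xi|$,

$$|p\xi-p'|\le Cd^{2A-G}=Cd^{-\nu A-1}.$$

This contradicts (3). In either case, $\mathcal K$ contains $r$ linearly independent integer points.

*Step 4: Growth.* Work in the span of these $r$ points, with the norm whose unit ball is $\mathcal K$. Every point of the span is within $r/2\le1$ of an integer point of the span. By comparing volumes, the ball of radius $t-2$ in the span contains at least $((t-2)/5)^r$ points at mutual distance at least $5$.

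Move each of them to a nearest integer point of the span. The translates of $\mathbb Z^\Theta\cap\mathcal K$ by the resulting points are disjoint and lie in $t\mathcal K$. By (12),

$$|\mathbb Z^\Theta\cap\mathcal K|\le Ct^{-r}/\rho\le C\delta^r/\rho.\qquad∎$$

*Proof of Proposition 11:* Let $\rho_\Delta(X)\ge\rho$, and put $\phi(\theta)=\mathbb E\,e(\theta\,a^\top Xa)$ and $N_0=\lfloor d^2/(2\Delta)\rfloor$. The Fejér kernel $|N_0^{-1}\sum_{l=0}^{N_0-1}e(lx/d^2)|^2$ is at least $4/\pi^2>0.4$ for $|x|\le\Delta$. Taking its expectation at $x=a^\top Xa$ gives

$$0.4\rho\le\frac1{N_0}\sum_{|l|<N_0}|\phi(l/d^2)|.$$

Therefore $T=\{l/d^2:|l|<N_0,\ |\phi(l/d^2)|\ge\rho/10\}$ has at least $\rho N_0/5$ elements. Apply Lemma 14 with

$$M=4h^2\max\{1,|\xi|\},\qquad\delta=C_1L^3/\sqrt n,$$

where $C_1$ is a large constant. This gives a set $\Theta\subset T$, for which there are at most $\exp(CL^2)$ possibilities.

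Fix $O(L)$ partitions $[d]=I\cup J$ that separate every pair of distinct indices, for example by binary digits. By Lemma 12, for each $\theta\in\Theta$, each partition and each $g\in\{h,h'\}$,

$$\operatorname{bias}(2\theta hg\,X_{I\times J})\ge(\rho/10)^4\ge d^{-4A-1}.$$

Classify $X$ by $\Theta$ and by the classes of these $O(L^2)$ matrices in Lemma 13, applied with exponent $4A+1$. This gives at most $\exp(CdL^4)$ classes.

Let $X$ and $X'$ be in one class. Discard the diagonal of $X-X'$, and every position that is exceptional for any of the $O(L^2)$ matrices, together with its transpose. The number of discarded entries is at most

$$d+CL^2(dL^3+L^4/\delta^2)\le n,$$

because $n\ge dL^6$ and $C_1$ is large. For every other entry $t$, the number $x=2h^2t$ lies in the set $\mathcal B$ of Lemma 14, since $\xi x=2hh't$. This set depends on $X$ only through $\Theta$. Take $B$ to be the centers of its covering intervals, divided by $2h^2$. ∎
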